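# Sensor Selection Over Packet-Dropping Channels Is NP-Hard to Approximate With Only Four Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A remote Kalman filter may use $d$ of $N$ sensors, whose packets are dropped independently. Yang et al. choose the sensors through a semidefinite program built on a modified Riccati upper bound. This paper asks how much a better bound or a better program could achieve for the true expected filtering error. We first consider first-order plants with $A^2\ge2$, unit process noise, and sensor noise variances in $[1,K]$. Minimizing the modified Riccati bound can lose a factor of order $K^{1-\eta}$, for any $\eta>0$. Already for three sensors, every rule definable in an o-minimal structure loses a factor $K^c$, where $c>0$ depends on the rule. This covers semidefinite and exponential-cone formulations whose size depends only on the dimensions. The exponent $c$ can be made arbitrarily small. We then give one fixed stable plant of order ten for which it is NP-hard to choose three of four sensors within a factor $2^{L^{1-\eta}}$, where $L$ is the bit length of the sensor data and arrival probabilities. The same holds for approximating the expected error of a given selection.**

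***Index Terms*—Networked state estimation, sensor selection, intermittent observations, modified algebraic Riccati equation (MARE), computational complexity, o-minimality.**

## I. Introduction

In classical Kalman filtering, the quality of a set of sensors is read from an algebraic Riccati equation. When the measurements cross a lossy network, the error covariance becomes random, and the Riccati recursion no longer closes on its mean. Sinopoli *et al.* [2] bounded the mean from above by the solution of a modified algebraic Riccati equation (MARE). Bounds of this type have since become a common design objective, for example in stochastic sensor scheduling [3].

Yang *et al.* [1] studied the selection of a fixed subset of sensors. For reliable channels, they wrote the problem exactly as a semidefinite program (SDP) with Boolean variables. For packet-dropping channels, they derived a multichannel MARE bound, took it as the objective, and obtained a program of the same type. The size of both programs depends only on the dimensions of the system. This leaves open whether a sharper bound, or a larger program, would approximate the true expected error.

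For reliable channels, Zhang *et al.* [4] proved that selection is NP-hard, and Ye *et al.* [5] excluded every constant approximation factor unless P = NP. These reductions use a growing number of sensors. The cost of each selection is easy to compute, and the difficulty lies in the number of selections.

For packet-dropping channels, the boundedness of the expected error has been studied in [6]–[8], and the power-law tail of the error in [9]. Mo and Sinopoli [6] showed that the critical arrival probability of a second-order plant can depend on the rationality of an angle between its eigenvalues. Their formula already implies that the exact stability region has no semialgebraic, or even o-minimal, description. That effect is confined to a null set of plants and is absent for first-order systems.

Obstructions to algebraic descriptions are also known for switched systems [10] and simultaneous stabilization [11], and [12] studies obstructions to exact reformulation by linear matrix inequalities. Tsitsiklis and Blondel [13] proved that growth rates of matrix products are NP-hard to approximate when the dimension is part of the input.

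To our knowledge, no earlier result limits the approximation of the expected error on first-order plants, or proves hardness when the order and the number of sensors are both fixed. The contributions of this paper are as follows.

1) For first-order plants with $A^2\ge 2$, unit process noise, and sensor noise variances in $[1,K]$, we determine the achievable exponent of $K$ in the approximation factor. For the MARE objective it is one, the same as for a rule that ignores the noise variances (Theorem 1). Semialgebraic rules can make it arbitrarily small (Theorem 4). No o-minimal rule can make it zero (Theorem 3), because the optimal selection can alternate infinitely often as the noise grows (Theorem 2). These results need no complexity assumption.

2) For one fixed stable plant and four sensors, two of which drop packets, both selection and evaluation are NP-hard to approximate within $2^{L^{1-\eta}}$ (Theorem 5). Here $L$ is the input length, and the arrival probabilities are part of the input. On this plant every selection is within $2^{O(L)}$ of the optimum, so the exponent is sharp. At the same dimensions, the reliable problem and the MARE problem are solvable exactly in polynomial time.

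Section II states the model. Sections III and IV treat first-order and higher-order systems. Examples and conclusions follow, and the longer proofs are in the Appendix.

*Notations:* $\mathbb Z_+$ is the set of nonnegative integers. $\boldsymbol E$ denotes expectation and $X'$ the transpose of $X$. $D$ is the delay operator, so that $(f(D)z)_k=\sum_j f_jz_{k-j}$ for a polynomial $f$ with coefficients $f_j$. We write $\|f\|=\sum_j|f_j|$.

## II. Problem Setup

### A. System Model

We use the model of [1]:

$$x_{k+1}=Ax_k+w_k,\qquad y_k^i=C_ix_k+v_k^i,\quad i=1,\dots,N,$$

where $x_k\in\mathbb R^n$. The vectors $x_0,w_k,v_k^i$ are independent, zero-mean and Gaussian, with covariances $\Pi\ge0$, $Q\ge0$ and $R_i>0$. In all instances below, each $C_i$ has full row rank, each $(C_i,A)$ is detectable, and $(A,\sqrt Q)$ is controllable.

### B. Channel Model and Estimation Process

A *selection* is a set $\theta$ of $d$ sensors, which transmit at every time $k\ge1$. Smaller sets need not be considered, since an extra sensor never increases the error. The packet of sensor $i$ arrives ($\tau_k^i=1$) with probability $\lambda_i$ and is dropped ($\tau_k^i=0$) with probability $\epsilon_i=1-\lambda_i$. The variables $\tau_k^i$ are independent of each other and of the Gaussian variables.

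The estimator knows which packets have arrived and runs the Kalman filter, with $P_{0|0}=\Pi$. The cost is that of [1, (13)]:

$$J(\theta)=\limsup_{k\to\infty}\frac1k\sum_{j=1}^k\operatorname{Tr}(\boldsymbol EP_{j|j}).$$

### C. Problem Description

*Problem 1:* Minimize $J(\theta)$ subject to $|\theta|=d$.

Denote the optimal value by $J^\star$. We consider only instances with $0<J^\star<\infty$, and call $J(\theta)/J^\star$ the *loss* of $\theta$. In [1, Problem 6], the objective is replaced by the trace of the MARE solution $\overline V(\theta)$, which asymptotically bounds $\boldsymbol EP_{k+1|k}$.

*Problem 2:* Minimize $\operatorname{Tr}\overline V(\theta)$ subject to $|\theta|=d$.

### D. Selection Rules

Fix $d$ and all dimensions. A *rule* maps the data $(A,Q,\Pi,C_i,R_i,\lambda_i)$ to a selection.

An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^m$ with three properties. It contains all semialgebraic sets. It is closed under Boolean operations, products and projections. Its members in $\mathbb R$ are finite unions of points and intervals. We use the following standard facts.

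- Every set defined from members by a first-order formula is a member [14, Ch. 1].
- The semialgebraic sets form such a structure, by the Tarski–Seidenberg theorem. A larger structure contains the graph of the exponential function [15].
- *Uniform finiteness* [14, Ch. 3]: for each member $E\subseteq\mathbb R^2$ there is an integer $\ell$ such that every fiber $\{r:(\epsilon,r)\in E\}$ has at most $\ell$ connected components.

*Definition 1:* A rule, or a function of the data, is *tame* if its graph belongs to some o-minimal structure. It is *semialgebraic* if its graph is semialgebraic. The value $+\infty$ is allowed on a set belonging to the same structure.

Suppose a procedure performs a bounded number of arithmetic operations, comparisons and exact solutions of SDPs of bounded size, possibly with Boolean variables. Suppose also that it breaks ties by a first-order condition, such as least norm or least index. Then it is a semialgebraic rule. The bounds may depend on the dimensions in any way. This covers the relaxation and rounding of [1], as well as exhaustive search for Problem 2. If logarithms, real powers, log-determinants and exponential cones are also allowed, the rule is still tame. Procedures whose number of steps grows with the numerical data are addressed in Section IV.

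## III. Sensor Selection for First-Order Systems

Let $\mathcal S$ be the class of instances with

$$n=1,\quad b\triangleq A^2\ge2,\quad Q=\Pi=C_i=1,\quad R_i\ge1,\quad 0<\lambda_i<1.$$

Define $K\triangleq\max_iR_i$ and $\epsilon_\theta\triangleq\prod_{i\in\theta}\epsilon_i$.

### A. Estimates of the Expected Error

The first lemma is a scalar multisensor form of the comparison in [6, Theorem 6], with explicit constants. Let $t_i$ be independent $\mathbb Z_+$-valued variables with $\Pr(t_i\ge s)=\epsilon_i^s$ for $s\in\mathbb Z_+$, and define

$$Z_\theta\triangleq\min_{i\in\theta}b^{t_i}R_i.$$

*Lemma 1:* For every instance in $\mathcal S$,

$$\frac{\boldsymbol EZ_\theta}{2d}\le J(\theta)\le2\boldsymbol EZ_\theta .$$

In particular, $J(\theta)<\infty$ if and only if $b\epsilon_\theta<1$.

*Proof:* See the Appendix. ■

We next pair a precise but unreliable sensor with a coarse sensor that stabilizes the filter.

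*Lemma 2:* Let $d=2$, $b\epsilon_i\ge2$, $b\epsilon_j\le1/2$ and $R_j=K$. Put $s=\log_b(K/R_i)$, $m=\lceil s\rceil$ and $\delta=s-m+1\in(0,1]$. Then

$$\tfrac14K\epsilon_i^{m}\le J(\{i,j\})\le12K\epsilon_i^{s}. \tag{1}$$

If also $b^{-\delta}\le\epsilon_i$, then

$$\tfrac14K\epsilon_i^{m}\le J(\{i,j\})\le12K\epsilon_i^{m}. \tag{2}$$

*Proof:* On the event $t_i\ge m$ we have $Z_{\{i,j\}}\ge K$. Lemma 1 then gives the lower bounds.

For the upper bounds, note that $Z_{\{i,j\}}\le Kb^{t_j}\min\{1,b^{t_i-s}\}$ and $\boldsymbol Eb^{t_j}\le\sum_{t\ge0}(b\epsilon_j)^t\le2$. Since $b\epsilon_i\ge2$,

$$\boldsymbol E\min\{1,b^{t_i-s}\}\le\epsilon_i^m+\sum_{t=0}^{m-1}\epsilon_i^tb^{t-s}\le\epsilon_i^m+2\epsilon_i^{m-1}b^{-\delta}.$$

The right side is at most $3\epsilon_i^s$, because $b^{-1}\le\epsilon_i$. It is at most $3\epsilon_i^m$ when $b^{-\delta}\le\epsilon_i$. Lemma 1 completes the proof. ■

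### B. Loss of the MARE Objective

By the matrix inversion lemma, the MARE [1, (21)] reduces on $\mathcal S$ to

$$X=b\Big(\frac1X+\sum_{i\in\theta}\frac{\lambda_i}{R_i+\epsilon_iX}\Big)^{-1}+1 .$$

With $\psi_i(X)\triangleq\lambda_iX/(R_i+\epsilon_iX)$, this becomes

$$\Big(1-\frac1X\Big)\Big(1+\sum_{i\in\theta}\psi_i(X)\Big)=b. \tag{3}$$

On $X\ge1$ the left side increases strictly from $0$ toward $1+\sum_{i\in\theta}\lambda_i/\epsilon_i$.

*Theorem 1:* Let $0<\eta<1$. For every $K\ge1$ there is an instance in $\mathcal S$, with $N=3$ and $d=2$, on which the unique solution of Problem 2 has loss at least $K^{1-\eta}/48$. The plant and the arrival probabilities depend only on $\eta$. On the other hand, choosing the $d$ largest $\lambda_i$ has loss at most $4dK$ throughout $\mathcal S$.

*Proof:* Take $b=4^{1/\eta}$ and

$$(R_1,R_2,R_3)=(1,K,K),\qquad(\epsilon_1,\epsilon_2,\epsilon_3)=\Big(\frac4b,\frac1{2b},\frac1{2b}\Big).$$

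Equation (3) is solvable for each pair. Let $X_0$ be its solution for $\{2,3\}$. Then

$$\psi_2(X_0)=\psi_3(X_0)>\frac{b-1}2>\frac b4-1=\frac{\lambda_1}{\epsilon_1}>\psi_1(X_0).$$

Replacing either sensor by sensor 1 lowers the left side of (3) at $X_0$, and so increases the solution. Hence Problem 2 selects $\{2,3\}$. Lemma 1 gives $J(\{2,3\})\ge K/4$, whereas (1) gives $J(\{1,2\})\le12K^\eta$.

For the last claim, put $t_\theta=\min_{i\in\theta}t_i$. Then $b^{t_\theta}\le Z_\theta\le Kb^{t_\theta}$, and $\boldsymbol Eb^{t_\theta}$ is minimized by the $d$ most reliable sensors. Lemma 1 gives the factor $4dK$. ■

### C. A Lower Bound for All Tame Rules

The ceiling in Lemma 2 makes the cost oscillate around a power of $K$. Nonalgebraic exponents and log-periodic corrections are familiar from products of random matrices [16]. Here we arrange two oscillations of arbitrarily large amplitude to be out of phase.

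*Theorem 2:* Let $0<\epsilon<1/48$, $r\ge1$ and $d=2$. Consider the instance in $\mathcal S$ with $A=\epsilon^{-6}$ and

$$(R_1,R_2,R_3)=(1,r,r^3),\qquad(\epsilon_1,\epsilon_2,\epsilon_3)=(\epsilon^2,\epsilon^3,\epsilon^{13}).$$

For every $j\in\mathbb Z_+$, the optimal selection is $\{2,3\}$ at $r=b^{j+1/3}$ and $\{1,3\}$ at $r=b^{j+1/2}$. At these points every other selection has loss at least $1/(48\epsilon)$.

*Proof:* Here $b=\epsilon^{-12}$, so $b\epsilon_1\epsilon_2>1$ and $J(\{1,2\})=\infty$. Lemma 2 applies to $\{1,3\}$ with $s=3\log_br$, and to $\{2,3\}$ with $s=2\log_br$. Its parameters are as follows.

| $\log_br$ | Selection | $m$ | $\delta$ | $\epsilon_i^m$ |
|---|---|---|---|---|
| $j+1/3$ | $\{1,3\}$ | $3j+1$ | $1$ | $\epsilon^{6j+2}$ |
| $j+1/3$ | $\{2,3\}$ | $2j+1$ | $2/3$ | $\epsilon^{6j+3}$ |
| $j+1/2$ | $\{1,3\}$ | $3j+2$ | $1/2$ | $\epsilon^{6j+4}$ |
| $j+1/2$ | $\{2,3\}$ | $2j+1$ | $1$ | $\epsilon^{6j+3}$ |

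In each row $b^{-\delta}\le\epsilon^6\le\epsilon_i$. The claims follow from (2). ■

*Theorem 3:* Let $N=3$ and $d=2$.

1) For every tame rule there are $c>0$ and instances in $\mathcal S$, with $K\to\infty$, on which its loss is at least $K^c$.

2) For a semialgebraic rule, these instances can all be taken with $A=3$ and $(\lambda_1,\lambda_2,\lambda_3)=(1/2,\,2/3,\,19/20)$.

*Proof:* 1) Let $E$ be the set of $(\epsilon,r)$ for which the rule returns $\{1,3\}$ on the instance of Theorem 2. The data are rational functions of $(\epsilon,r)$, so $E$ belongs to the same structure as the rule. Let $\ell$ bound the number of components of its fibers.

Fix $\epsilon$ and consider the points $b^{j+1/3}$ and $b^{j+1/2}$ for $0\le j\le\ell$. If the rule were optimal at all of them, the fiber would contain $\ell+1$ points separated by nonmembers, which is impossible. So the loss is at least $1/(48\epsilon)$ at one of these points. There,

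$$\epsilon^{-12}\le K=r^3\le\epsilon^{-36(\ell+1)},$$

and the loss is at least $K^{1/(36(\ell+1))}/48$. Let $\epsilon\to0$ and take any positive $c<1/(36(\ell+1))$.

2) Take $(R_1,R_2,R_3)=(1,K^{1-\kappa},K)$ with $0<\kappa<1$, and put $\kappa_0=\log_32$. Since $b\epsilon_1\epsilon_2=3/2$, we have $J(\{1,2\})=\infty$. By (1) and $m\le s+1$, both

$$\frac{J(\{1,3\})}{K^{1-\kappa_0/2}}\quad\text{and}\quad\frac{J(\{2,3\})}{K^{1-\kappa/2}}$$

lie in $[1/12,12]$.

The output of the rule is determined by the signs of finitely many nonzero polynomials in $(R_2,R_3)$. A monomial $R_2^pR_3^q$ equals $K^{p(1-\kappa)+q}$. Since $\kappa_0$ is irrational, distinct monomials have distinct exponents at $\kappa=\kappa_0$. Hence, for a small $\gamma>0$, each polynomial has the same dominant monomial at $\kappa_0-\gamma$ as at $\kappa_0+\gamma$.

For all large $K$, the rule therefore returns the same selection at these two values of $\kappa$. At one of them its loss is at least $K^{\gamma/2}/144$. ■

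*Corollary 1:* Let $U(\theta)\ge J(\theta)$ be any tame upper bound on $\mathcal S$, for $N=3$ and $d=2$. There are $c>0$ and instances with $K\to\infty$ on which an optimal selection $\theta^\star$ satisfies $U(\theta^\star)\ge K^cJ(\theta^\star)$.

*Proof:* The rule that returns the first minimizer $\theta_U$ of $U$ is tame, and $J(\theta_U)\le U(\theta_U)\le U(\theta^\star)$. Apply Theorem 3. ■

### D. Sharpness

The exponent in Theorem 3 has to depend on the rule.

*Theorem 4:* For all $N$, $d$ and $\eta>0$, there is a semialgebraic rule whose loss on $\mathcal S$ is at most $C K^\eta$, where $C$ depends only on $d$ and $\eta$.

*Proof:* See the Appendix. ■

*Remark 1:* On $\mathcal S$ we have $P_{k+1|k}=bP_{k|k}+1$ and $J\ge1/(2d)$. Measuring the cost by the *a priori* covariance, as in [1, Sec. IV], changes each loss by a factor of at most $1+d$.

## IV. Sensor Selection for Higher-Order Systems

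For first-order systems, a procedure with a data-dependent number of steps escapes Theorem 3. It can compute $\boldsymbol EZ_\theta$ from (8) in the Appendix and attain loss at most $4d$. We now show that for higher-order systems no polynomial-time procedure has bounded loss, unless P = NP.

Let $A_\circ$ be block diagonal, with lower shift matrices of orders $2$, $7$ and $1$ as its blocks. Let

$$Q_\circ=\operatorname{diag}\{1,0,1,0,0,0,0,0,0,1\},\qquad\Pi_\circ=I_{10}.$$

This plant stores recent samples of three independent standard white noises. It is stable, since $A_\circ^7=0$.

*Theorem 5:* Fix $0<\eta<1$, the plant $(A_\circ,Q_\circ,\Pi_\circ)$, $N=4$ and $d=3$. The input consists of rational $C_i,R_i,\lambda_i$ of total bit length $L$. Unless P = NP, no polynomial-time algorithm does either of the following on all inputs:

1) return a selection with loss at most $2^{L^{1-\eta}}$;

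2) approximate $J(\{1,2,3\})$ within a factor $2^{L^{1-\eta}}$.

This holds even if every $R_i$ is diagonal, $\lambda_1=\lambda_2$, and $\lambda_3=\lambda_4=1$.

### A. Subset Sum With Recurrent Weights

Subset Sum asks whether some of the positive integers $s_0,\dots,s_{q-1}$ add up to a given positive integer $s\le\sum_js_j$. It is NP-complete [17]. We first pack an instance into a constant number of integers. NP-complete problems with so few integers go back to Manders and Adleman [18], and the packing below is the classical Kronecker substitution.

*Lemma 3:* From a Subset Sum instance one can compute, in polynomial time, integers $T\ge6$ and $h\ge1$ and integer polynomials $f,g$ with the following properties. The number $T$ is polynomially bounded in the input length. Also $f(0)=1$, $\deg f=6$ and $\deg g=5$. If the integers $c_j$ are defined by $g(D)/f(D)=\sum_{j\ge0}c_jD^j$, then the answer is yes if and only if

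$$\sum_{t=1}^Tc_{T-t}\sigma_t=h\quad\text{for some }\sigma\in\{0,1\}^T. \tag{4}$$

*Proof:* See the Appendix. ■

### B. Construction of the Sensors

Define

$$M\triangleq2^{2T+12}+h+\|g\|\,\|f\|^T .$$

Let $a>(15M)^4$ be a power of $4$, and put

$$H=a^{T-1},\qquad W=a^{2T},\qquad J_0=a^{-T-1/2}.$$

Write the state as

$$x_k=\Big(\frac{u_k}H,\frac{u_{k-1}}H,\frac{z_k}W,\dots,\frac{z_{k-6}}W,\frac{\mu_k}W\Big)'.$$

Thus $u,z,\mu$ are independent white sequences with variances $H^2,W^2,W^2$. The sensors measure the following linear functions of $x_k$, with independent noises.

| Sensor | $\lambda_i$ | Output | Noise variance |
|---|---|---|---|
| 1 | $1-1/a$ | $(f(aD)z)_k$ | $a^{-14}$ |
| | | $\mu_k$ | $a^{-14}$ |
| 2 | $1-1/a$ | $(f(aD)z)_k-u_k$ | $a^{-14}$ |
| | | $\mu_k-z_k$ | $a^{-14}$ |
| 3 | $1$ | $u_k-au_{k-1}$ | $1$ |
| | | $(g(aD)z)_k-hu_k$ | $H^2/a$ |
| | | $z_k$ | $a^{2T}$ |
| | | $\mu_k$ | $a^{2T}$ |
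| 4 | $1$ | $u_k$ | $H^2J_0$ |

We call the second output of sensor 3 the *test output*.

The idea is that the drop pattern plays the role of $\sigma$ in (4). When sensors 1 and 2 both deliver, they reveal $u_k$ and $z_k$. While only one delivers at each step, the error in $u_k$ grows by a factor $a$ per step, and the sequence of delivering sensors spells a binary word. After $T$ steps the error is large enough to show in the test output, unless the word solves (4). A solution therefore raises the expected error by a large factor. Sensor 4 provides a competing selection whose cost lies between the two cases.

*Lemma 4:* For these sensors:

1) If (4) holds, then $J(\{1,2,3\})\ge a^{-T}/5$.

2) If (4) fails, then $J(\{1,2,3\})\le5Ma^{-T-1}$.

3) In both cases $J(\{1,3,4\})\le3J_0$, and every selection containing sensor 4 has cost at least $J_0/3$.

*Proof:* See the Appendix. ■

### C. Hardness of Approximation

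*Proof of Theorem 5:* If (4) holds, Lemma 4 shows that $\{1,2,3\}$ has loss at least $\sqrt a/15$. If (4) fails, every other selection has loss at least $\sqrt a/(15M)$. Both numbers exceed $a^{1/4}$. Hence a selection with loss at most $a^{1/4}$ equals $\{1,2,3\}$ exactly when the Subset Sum answer is no. Likewise, an estimate of $J(\{1,2,3\})$ within a factor $a^{1/4}$ exceeds $J_0$ exactly when the answer is yes.

It remains to choose $a$. Let $\ell$ be the sum of $T$, $\lceil\log_2M\rceil$ and the length of the Subset Sum instance. It is polynomially bounded in that length. Fix an integer $j\ge2$ with $(j+1)(1-\eta)<j$, and take $a=4^{\ell^j}$.

The sensor data are a constant number of rationals with $O(T\log a)$ bits each. They are computable in polynomial time, and $L=O(\ell^{j+1})$. For all but finitely many instances, $a>(15M)^4$ and $2^{L^{1-\eta}}\le a^{1/4}$. Either algorithm would therefore decide Subset Sum in polynomial time. ■

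*Remark 2:* The exponent is sharp. On this plant $J\le10$ for any sensors. The last coordinate of $x_k$ is independent of the past and of the other coordinates. Its error variance is therefore at least $(1+\sum_i\operatorname{Tr}(C_i'R_i^{-1}C_i))^{-1}\ge2^{-O(L)}$. So every selection has loss $2^{O(L)}$.

*Remark 3:* With reliable channels the cost is a semialgebraic function of the data, as is the objective of Problem 2. For fixed dimensions, the optimal selection is then determined by the signs of a fixed list of integer polynomials in the data. Both problems are thus solvable exactly in polynomial time. The hardness in Theorem 5 comes from the expectation over the drops.

*Remark 4:* The construction uses arrival probabilities very close to one. If the number of sensors may grow, each of sensors 1 and 2 can be replaced by $\log_2a$ independent copies with $\lambda=1/2$. The proofs of parts 1) and 2) of Lemma 4 are unchanged when "dropped" means that all copies are dropped. So approximating $J$ within any constant factor remains NP-hard on this plant when all $\lambda_i\in\{1/2,1\}$.

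## V. Examples

The values below are obtained from (3) and the bounds of Section III.

First take Theorem 1 with $\eta=1/2$ and $K=16^5$, so that $A=4$ and $(\lambda_1,\lambda_2,\lambda_3)=(3/4,\,31/32,\,31/32)$. Equation (3) gives

$$\overline V(\{2,3\})\approx10.2K,\qquad\overline V(\{1,2\})\approx20.2K.$$

The MARE objective thus favors the two coarse sensors by a factor of about two. However,

$$J(\{2,3\})\ge262144,\qquad J(\{1,2\})\le12288,$$

so its choice is more than 21 times worse in true expected error.

Next take Theorem 2 with $\epsilon=10^{-4}$. As $\log_br$ passes through $1/3,\,1/2,\,4/3,\,3/2,\dots$, the best partner of sensor 3 is sensor $2,1,2,1,\dots$. The other partner is each time more than 200 times worse. Throughout, the order of the sensors by precision and their order by reliability stay the same. With reliable channels, the two most precise sensors would always be optimal [1, Theorem 1].

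## VI. Conclusion

We studied how far the MARE approach to sensor selection over packet-dropping channels can be improved. On the first-order class $\mathcal S$, the exponent of $K$ in the loss can be reduced from one to any positive number, but no tame rule reduces it to zero. On one fixed stable plant with four sensors, nearly exponential approximation factors are NP-hard to attain.

These are worst-case results on relative error. They use widely separated noise levels and do not exclude good performance on well-conditioned data. We do not know the smallest order at which hardness occurs, or whether it persists when the number of sensors and the arrival probabilities are both fixed.

## Appendix

We begin with a standard fact about Gaussian conditioning.

*Lemma 5:* Let $\xi$ be Gaussian with covariance $\Sigma>0$. Suppose the quantities $l_j'\xi$ are observed in independent Gaussian noises of variances $r_j>0$. Define

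$$\mathcal E(x)=x'\Sigma^{-1}x+\sum_j(l_j'x)^2/r_j .$$

Then the conditional variance of $e'\xi$ is $\max\{(e'x)^2:\mathcal E(x)\le1\}$.

*Proof:* The conditional covariance is the inverse of the matrix of the quadratic form $\mathcal E$. The formula follows from the Cauchy–Schwarz inequality and its equality case. ■

### A. Proof of Lemma 1

Extend the arrival sequences to all integer times. Realize $t_i$ as the time elapsed at $k$ since the latest arrival from sensor $i$. The law of $Z_\theta$ does not depend on $k$.

If $t_i<k$, the error variance just after that arrival was at most $R_i$. Hence

$$P_{k|k}\le b^{t_i}R_i+\frac{b^{t_i}-1}{b-1}\le2b^{t_i}R_i .$$

If $t_i\ge k$, then $P_{k|k}\le2b^k\le2b^{t_i}R_i$. Thus $P_{k|k}\le2Z_\theta$.

Conversely, $P_{k|k}^{-1}\le b^{-1}P_{k-1|k-1}^{-1}+\sum_{i\in\theta}\tau_k^i/R_i$. Iterating gives

$$P_{k|k}^{-1}\le b^{-k}+\sum_{i\in\theta}\frac{2}{b^{t_i}R_i}\le b^{-k}+\frac{2d}{Z_\theta}.$$

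By monotone convergence, $\liminf_k\boldsymbol EP_{k|k}\ge\boldsymbol EZ_\theta/(2d)$.

Finally, $t_\theta=\min_{i\in\theta}t_i$ satisfies $\Pr(t_\theta\ge s)=\epsilon_\theta^s$ and $b^{t_\theta}\le Z_\theta\le Kb^{t_\theta}$. This gives the finiteness criterion. ■

### B. Proof of Lemma 3

Let $B=2^\beta$ be the least power of two with $\beta\ge2$ and $B>\sum_js_j$. Put $S=\sum_{j<q}s_jB^{q-j}$.

Consider $X=\sum_{j<\beta q}\xi_jB^j$ with $\xi_j\in\{0,1\}$. The product $SX$ has no carries in base $B$, and its digit in position $q$ is $\sum_{j<q}\xi_js_j$. Hence the equation

$$SX-X_1-B^{q+1}X_2=sB^q,\qquad X_1,X_2\in\{0,\dots,B^q-1\}, \tag{5}$$

implies $\sum_{j<q}\xi_js_j=s$.

Conversely, given a solution of Subset Sum, set $\xi_j=0$ for $j\ge q$. Then $SX<B^{2q+1}$, and the digits of $SX$ below and above position $q$ give $X_1$ and $X_2$ satisfying (5).

Expand $X_1$ and $X_2$ in $\beta q$ binary digits each. Then the solvability of (5) is (4), with $T=3\beta q$, $h=sB^q$ and

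$$c_{3j}=SB^j,\qquad c_{3j+1}=-2^j,\qquad c_{3j+2}=-B^{q+1}2^j .$$

These are the coefficients of $g/f$ for

$$f(D)=(1-BD^3)(1-2D^3),$$
$$g(D)=S(1-2D^3)-(D+B^{q+1}D^2)(1-BD^3).$$

All of these quantities are computable in polynomial time. ■

### C. Proof of Lemma 4

Fix $k\ge T+7$. Earlier times do not affect $J$, since $\operatorname{Tr}P_{k|k}\le10$. Let $\pi_k\le1$ be the conditional variance of $u_k/H$ at time $k$. Always $\operatorname{Tr}P_{k|k}\ge\pi_k$. If sensor 3 is selected, each of the last eight state coordinates has error variance at most $a^{2T}/W^2$. In that case

$$\operatorname{Tr}P_{k|k}\le\pi_k+\pi_{k-1}+8a^{-2T}. \tag{6}$$

A *trajectory* is an assignment of real values to all samples of $u,z,\mu$ that occur in $x_0,\dots,x_k$. For a given drop pattern, its *energy* $\mathcal E$ is the form in Lemma 5. It adds the squared samples, divided by their prior variances, and the squared received outputs, divided by their noise variances.

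Call time $k-T+t$ *step* $t$, for $-5\le t\le T$, and rescale by

$$u_{k-T+t}=a^{t-1}\omega_t,\qquad z_{k-T+t}=a^{t-1}\zeta_t .$$

Lemma 5 gives

$$\pi_k=\max\{\omega_T^2:\mathcal E\le1\}. \tag{7}$$

For $1\le t\le T$, put $e_t=(f(D)\zeta)_t$. At step $t$ the first outputs of sensors 1 and 2 are $a^{t-1}e_t$ and $a^{t-1}(e_t-\omega_t)$. The test output is $a^{t-1}((g(D)\zeta)_t-h\omega_t)$.

The recursion $\zeta_t=e_t-\sum_{j\ge1}f_j\zeta_{t-j}$ expresses $\zeta_t$ as a linear form in $\zeta_{-5},\dots,\zeta_0,e_1,\dots,e_T$. By induction, the absolute values of its coefficients sum to at most $\|f\|^t$. For $(g(D)\zeta)_t$ they sum to at most $\|g\|\|f\|^T$. The coefficient of $e_t$ in $(g(D)\zeta)_T$ is $c_{T-t}$.

*The trajectory of a word.* Given $\sigma\in\{0,1\}^T$, set all samples before step 1 to zero. At steps $1\le t\le T$, set $\omega_t=1$, $e_t=\sigma_t$, and $\mu=\sigma_tz$. Both outputs of sensor $1+\sigma_t$ then vanish at step $t$, and all outputs vanish before step 1. Also $|\zeta_t|\le M$ and $|(g(D)\zeta)_t-h|\le M$. The energy has the following contributions.

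- The prior of $u$ contributes $\sum_ta^{2(t-T)}\le2$.
- The output $u_k-au_{k-1}$ contributes $1$, at step 1.
- The priors of $z,\mu$ and their direct measurements by sensor 3 contribute at most $8M^2/a^2\le1$.
- The test outputs before step $T$ contribute at most $2M^2/a\le1$.
- The test output at step $T$ contributes $a(\sum_tc_{T-t}\sigma_t-h)^2\le aM^2$.

*Part 1).* Let $\sigma$ solve (4). With probability $a^{-T}$, sensor $2-\sigma_t$ is dropped at every step $1\le t\le T$. On this event the trajectory of $\sigma$ has energy at most $5$, so $\pi_k\ge1/5$ by (7).

*Part 3).* Sensor 4 gives $\pi_k\le J_0$, so (6) yields $J(\{1,3,4\})\le3J_0$.

For $\{1,3,4\}$ use the all-zero word, and for $\{2,3,4\}$ use the all-one word. The lossy sensor contributes no energy, and sensor 4 contributes at most $2/J_0$. The energy is at most $5+aM^2+2/J_0\le3/J_0$. Thus $\pi_k\ge J_0/3$ for every drop pattern.

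For $\{1,2,4\}$, both lossy packets at time $k$ are dropped with probability $a^{-2}$. Then $\mu_k$ is unobserved. Hence $J(\{1,2,4\})\ge a^{-2}\ge J_0$.

*Part 2).* Suppose (4) fails and $\theta=\{1,2,3\}$. On a trajectory with $\mathcal E\le1$, every received output is bounded in absolute value by the standard deviation of its noise. In particular, at any time when sensors 1 and 2 both deliver, $|u|\le2a^{-7}$ and $|z|\le2a^{-7}$.

Let $j$ be the number of consecutive times, ending at $k$, at which at least one packet is dropped. The following three cases cover all drop patterns.

*Case A: $j<T$.* A given value of $j$ has probability at most $(2/a)^j$. Both sensors deliver at time $k-j$, so $\mathcal E\le1$ implies

$$|u_k|\le2a^{-7}a^j+\sum_{i=0}^{j-1}a^i\le3a^{j-1}.$$

Hence $\pi_k\le9a^{2(j-T)}$. The contribution to $\boldsymbol E\pi_k$ is at most

$$9\sum_{j<T}2^ja^{j-2T}\le9\cdot2^Ta^{-T-1}.$$

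*Case B: at least $T+1$ packets are dropped in steps $-5,\dots,T$.* These steps contain $2T+12$ lossy packets. By the union bound and $\pi_k\le1$, the contribution is at most $2^{2T+12}a^{-T-1}$.

*Case C: neither of the above.* Then exactly one packet is dropped at each of the steps $1,\dots,T$, and none at the steps $-5,\dots,0$. This has probability at most $2^Ta^{-T}$. Define $\sigma_t$ so that sensor $1+\sigma_t$ delivers at step $t$, and take any trajectory with $\mathcal E\le1$.

For $-5\le t\le0$ we have $|\zeta_t|\le2a^{-7}a^{1-t}\le2/a$. For $2\le t\le T$, sensor 3 gives $|\omega_t-\omega_{t-1}|\le a^{1-t}$. Hence $|\omega_t-\omega_T|\le2/a$ for $1\le t\le T$. The delivering sensor gives $|e_t-\sigma_t\omega_t|\le a^{-7}$, so $|e_t-\sigma_t\omega_T|\le3/a$. By the coefficient bound above,

$$\Big|(g(D)\zeta)_T-\omega_T\sum_{t=1}^Tc_{T-t}\sigma_t\Big|\le\frac{3M}a .$$

The test output at step $T$ gives $|(g(D)\zeta)_T-h\omega_T|\le a^{-1/2}$. Since $\sum_tc_{T-t}\sigma_t-h$ is a nonzero integer,

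$$|\omega_T|\le\frac{3M}a+a^{-1/2}\le2a^{-1/2}.$$

By (7), $\pi_k\le4/a$. The contribution is at most $4\cdot2^Ta^{-T-1}$.

Adding the three cases gives

$$\boldsymbol E\pi_k\le(13\cdot2^T+2^{2T+12})a^{-T-1}\le2Ma^{-T-1}.$$

The same bound holds for $\pi_{k-1}$. Inequality (6) now gives $J(\{1,2,3\})\le5Ma^{-T-1}$. ■

### D. Proof of Theorem 4

Fix an integer $\ell>(d+1)/\eta$. We construct a semialgebraic estimate $U(\theta)$ of $\boldsymbol EZ_\theta$ and let the rule minimize it. Put $y=b\epsilon_\theta$. If $y\ge1$, set $U=\infty$. Assume from now on that $y<1$.

Let $\nu_i(z)$ be the number of $s\in\mathbb Z_+$ with $b^sR_i\le z$. Then

$$G(z)\triangleq\Pr(Z_\theta>z)=\prod_{i\in\theta}\epsilon_i^{\nu_i(z)}.$$

For $z\ge K$ we have $G(bz)=\epsilon_\theta G(z)$. Therefore

$$\boldsymbol EZ_\theta=\int_0^KG(z)\,dz+\frac1{1-y}\int_K^{bK}G(z)\,dz. \tag{8}$$

If $K\le b^\ell$, the jumps of $G$ in $[0,bK]$ are among the points $b^sR_i$ with $s\le\ell+1$. Then (8) is semialgebraic in the data, and we set $U=\boldsymbol EZ_\theta$.

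Now suppose $b<K^{1/\ell}$. Define

$$\alpha_i=\log_b\frac1{\epsilon_i},\qquad F(z)=\prod_{i\in\theta}\min\{1,R_i/z\}^{\alpha_i},\qquad I=\int_0^\infty F(z)\,dz .$$

Since $F(bz)\le G(z)\le F(z)$, we have $I/b\le\boldsymbol EZ_\theta\le I$.

The function $\ln(zF(z))$ is concave and piecewise linear in $\ln z$. Its first slope is $1$, and its last slope $1-\sum_{i\in\theta}\alpha_i$ is negative. Hence

$$\Phi\triangleq\sup_zzF(z)=\max_{i\in\theta}R_iF(R_i)\ge1 .$$

Because $F$ is nonincreasing and $F(z)\le\min\{1,\Phi/z\}$,

$$\Phi\le\int_0^KF(z)\,dz\le(1+\ln K)\Phi .$$

Direct integration gives

$$\int_K^\infty F(z)\,dz=\frac{KF(K)\ln b}{\ln(1/y)} .$$

Put $U_0=\Phi+KF(K)/(1-y)$. Using $KF(K)\le\Phi$, $2\le b<K$ and

$$\frac1{\ln(1/y)}\le\frac1{1-y}\le1+\frac1{\ln(1/y)},$$

we obtain $I/(1+\ln K)\le U_0\le2I$.

Next replace $\alpha_i$ in $F$ by $\hat\alpha_i=\min\{\lfloor\ell\alpha_i\rfloor/\ell,\,2\}$, and call the resulting function $\hat F$. Define

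$$U=\max_{i\in\theta}R_i\hat F(R_i)+\frac{K\hat F(K)}{1-y}.$$

Each $\hat\alpha_i$ is a rational number determined by the tests $\epsilon_i^\ell b^j\le1$ for $1\le j\le2\ell$. So $U$ is semialgebraic. Also $U\ge U_0$, since $\hat F\ge F$.

If all $\alpha_i\le2$, then $\hat F\le K^{d/\ell}F$ on $[1,K]$, and so $U\le K^{d/\ell}U_0$. Otherwise $y\le1/2$. Let $r$ be the least $R_i$ with $i\in\theta$ and $\alpha_i>2$. Then $\hat F\le K^{d/\ell}F$ on $[1,r]$, and $z\hat F(z)$ decreases for $z\ge r$. Thus $z\hat F(z)\le K^{d/\ell}\Phi$ on $[1,K]$, which gives $U\le3K^{d/\ell}U_0$.

In all cases,

$$\frac{\boldsymbol EZ_\theta}{1+\ln K}\le U(\theta)\le6K^{(d+1)/\ell}\,\boldsymbol EZ_\theta .$$

By Lemma 1, a minimizer of $U$ has loss at most $24d(1+\ln K)K^{(d+1)/\ell}$. This is at most $CK^\eta$ for a constant $C$ depending only on $d$ and $\eta$. ■

## References

[1] C. Yang, J. Wu, X. Ren, W. Yang, H. Shi, and L. Shi, "Deterministic sensor selection for centralized state estimation under limited communication resource," *IEEE Trans. Signal Process.*, vol. 63, no. 9, pp. 2336–2348, 2015.

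[2] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. Jordan, and S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Autom. Control*, vol. 49, no. 9, pp. 1453–1464, 2004.

[3] V. Gupta, T. H. Chung, B. Hassibi, and R. M. Murray, "On a stochastic sensor selection algorithm with applications in sensor scheduling and sensor coverage," *Automatica*, vol. 42, no. 2, pp. 251–260, 2006.

[4] H. Zhang, R. Ayoub, and S. Sundaram, "Sensor selection for Kalman filtering of linear dynamical systems: Complexity, limitations and greedy algorithms," *Automatica*, vol. 78, pp. 202–210, 2017.

[5] L. Ye, N. Woodford, S. Roy, and S. Sundaram, "On the complexity and approximability of optimal sensor selection and attack for Kalman filtering," *IEEE Trans. Autom. Control*, vol. 66, no. 5, 2021; arXiv:2003.11951.

[6] Y. Mo and B. Sinopoli, "Towards finding the critical value for Kalman filtering with intermittent observations," arXiv:1005.2442, 2010.

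[7] S. Y. Park and A. Sahai, "Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling," arXiv:1308.6107, 2013.

[8] D. Marelli, T. Sui, E. R. Rohr, and M. Fu, "Stability of Kalman filtering with a random measurement equation: Application to sensor scheduling with intermittent observations," arXiv:1806.08098, 2018.

[9] Y. Mo and B. Sinopoli, "Kalman filtering with intermittent observations: Tail distribution and critical value," *IEEE Trans. Autom. Control*, vol. 57, no. 3, pp. 677–689, 2012.

[10] V. S. Kozyakin, "Algebraic unsolvability of problem of absolute stability of desynchronized systems," *Autom. Remote Control*, vol. 51, no. 6, pp. 754–759, 1990.

[11] V. Blondel and M. Gevers, "Simultaneous stabilizability of three linear systems is rationally undecidable," *Math. Control Signals Syst.*, vol. 6, pp. 135–145, 1993.

[12] "When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification," arXiv:2612.42821.

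[13] J. N. Tsitsiklis and V. D. Blondel, "The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate," *Math. Control Signals Syst.*, vol. 10, pp. 31–40, 1997.

[14] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge, U.K.: Cambridge Univ. Press, 1998.

[15] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, no. 4, pp. 1051–1094, 1996.

[16] B. Derrida and H. J. Hilhorst, "Singular behaviour of certain infinite products of random 2×2 matrices," *J. Phys. A*, vol. 16, pp. 2641–2654, 1983.

[17] M. R. Garey and D. S. Johnson, *Computers and Intractability*. San Francisco, CA, USA: Freeman, 1979.

[18] K. L. Manders and L. Adleman, "NP-complete decision problems for binary quadratics," *J. Comput. Syst. Sci.*, vol. 16, no. 2, pp. 168–184, 1978.
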